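# Sharp Discount Threshold for Distributed Tabular Actor-Critic Dynamics with Slow Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper the distributed off-policy Actor-Critic algorithm of Stanković, Beko and Stanković is studied with consensus weights of the same order as the Actor step size. All agents face the same MDP with discount factor $\gamma$, explore all its states and use tabular Gibbs policies. For symmetric connected networks with possibly state-dependent weights, the limit ODE reaches the optimal value from every initial point, in every problem with at most $N$ agents and $m$ actions, if and only if $\gamma\min\{N-1,m\}\le 1$. On strongly connected digraphs, $\gamma<1/m$ suffices. For two actions this bound cannot be raised, even with equal, state-independent weights and a common initial point. For every $\gamma>1/2$ we construct seven agents that each remain at about $1/(2\gamma)$ of the optimum, although each would reach the optimum alone. The results transfer to the stochastic algorithm, with a projected Critic, on finite intervals of ODE time.**

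## I. Introduction

Actor-Critic (AC) algorithms move a parameterized policy along an estimate of the gradient of its value. For one learner with a *tabular Gibbs (softmax) policy* and a criterion that weights every state, exact gradient ascent reaches the optimal value from every initial point [1], [2], though possibly very slowly [3]. Distributed AC algorithms add a *consensus step*, in which neighbors average their policy parameters [4]–[6].

Our starting point is the algorithm of Stanković, Beko and Stanković [5], which extends that of Maei [7]. Its agents work in copies of one Markov Decision Process (MDP) under different *behavior policies*, and each Actor follows, in the mean, the exact gradient of a local criterion. The convergence theorem of [5] keeps the nonzero consensus weights bounded away from zero while the Actor step size $\beta$ vanishes. Agreement is then instantaneous in the limit.

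We ask whether weights of order $\beta$ are enough. With tabular Gibbs policies there is good reason to expect so. The local criteria have the same optimal policies, and at a common parameter their gradients agree in sign in every coordinate. Moreover, both extremes succeed: no consensus and instantaneous consensus. Nevertheless, for the limit ordinary differential equation (ODE) with $N$ agents and $m$ actions, the answer depends on the discount factor.

1. On symmetric connected networks, every solution reaches the optimal value if $\gamma\min\{N-1,m\}\le1$, however slow the consensus. On strongly connected digraphs this holds if $\gamma m<1$ (Theorem 1).
2. For every $\gamma>1/2$, seven agents with two actions can be trapped forever. The example uses a digraph with equal, state-independent weights and a common initial point (Theorem 2).
3. If the parameters of different states may be averaged with different weights, as in the componentwise schemes of [8], the condition $\gamma\min\{N-1,m\}\le1$ is sharp (Theorem 3). In that class two agents are never trapped, while three can be as soon as $\gamma>1/2$.

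The closest guarantees we know concern multi-task learning. Zeng et al. [9] prove global near-optimality of regularized decentralized policy gradient, under a condition on visitation ratios and with a step size bounded by a multiple of the spectral gap. Labbi et al. [10] give rates for federated softmax policy gradient. The obstructions in both papers come from differences between the environments, and the suboptimal attractor in [11] comes from a product policy class. Here the environment is common and the policy class is unrestricted. To our knowledge, neither convergence for all consensus gains nor its failure has been established in this setting.

Two older phenomena are similar in spirit. Asynchronous policy iteration can cycle under an unfavorable order of updates [12], and consensus on a circle can have stable states of disagreement [13]. We also use the standard view of decentralized gradient methods as gradient methods for a penalized criterion [14].

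Section II states the problem, and Section III gives the algorithm and its ODE. Section IV proves convergence below the threshold. Section V constructs the examples above it.

## II. Problem Formulation

Consider an MDP with a finite state set $\mathcal S$, an action set $\mathcal A$ of size $m$, transition probabilities $P(s'|s,a)$, expected rewards $r(s,a)$ and a constant discount factor $\gamma\in(0,1)$. Each of $N$ agents observes an independent copy of it, agent $i$ acting according to a behavior policy $\pi_b^i$.

(A1) The rewards are bounded. Each $\pi_b^i$ is strictly positive and induces an irreducible Markov chain, whose stationary distribution is denoted by $d^i$.

(A2) The target policies are $\pi_w(a|s)=e^{w(s,a)}/\sum_{a'}e^{w(s,a')}$, with $w\in\mathbb R^{\mathcal S\times\mathcal A}$.

Let $P_w$, $r_w$, $V_w$ and $Q_w$ be the transition matrix, reward vector, value function and action-value function of $\pi_w$. Put $A_w(s,a)=Q_w(s,a)-V_w(s)$, and let $V^*$, $Q^*$ be the optimal value functions. The *local criteria* are

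$$J^i(w)=\sum_s d^i(s)V_w(s).\tag{1}$$

These are the criteria of [5], since projection onto a feature space containing the constants preserves the $d^i$-mean. The policy gradient theorem [1] gives

$$\frac{\partial J^i}{\partial w(s,a)}=\mu^i_w(s)\,\pi_w(a|s)\,A_w(s,a),\qquad \mu_w^{iT}=d^{iT}(I-\gamma P_w)^{-1}.\tag{2}$$

Here $d^i(s)\le\mu^i_w(s)\le1/(1-\gamma)$, and $\nabla J^i$ is bounded and globally Lipschitz. We write $\pi^i,V^i,Q^i,A^i,\mu^i$ for these quantities at the parameter $w^i$ of agent $i$.

## III. Critic and Actor

### A. Algorithm

We omit the agent index in local quantities. Let $\varphi(s)$ be the Critic features, $\rho_t=\pi_{w_t}(a_t|s_t)/\pi_b(a_t|s_t)$, $\chi_t=\nabla\log\pi_{w_t}(a_t|s_t)$ and $\delta_t=R_{t+1}+\theta_t^T(\gamma\varphi(s_{t+1})-\varphi(s_t))$. The traces start from zero and obey

$$e_t=\varphi(s_t)+\gamma\rho_{t-1}e_{t-1},\quad f_t=1+\gamma\rho_{t-1}f_{t-1},\quad \tilde e_t=f_t\chi_t+\gamma\rho_{t-1}\tilde e_{t-1}.$$

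The GTD(1) Critic and the Actor are

$$\theta_{t+1}=\Pi(\theta_t+\alpha\rho_t\delta_te_t),\qquad \tilde w_t^i=w_t^i+\beta c^i\rho_t^i\delta_t^i\tilde e_t^i,\tag{3}$$

$$w_{t+1}^i(s,\cdot)=\tilde w_t^i(s,\cdot)+\beta\sum_{j\ne i}q_{ij}(s)\,[\tilde w_t^j(s,\cdot)-\tilde w_t^i(s,\cdot)].\tag{4}$$

The numbers $c^i>0$ weight the criteria, and the $q_{ij}(s)\ge0$ are the *consensus gains*. In [5] the weights do not depend on $s$. The projection $\Pi$ onto a fixed ball is added as in [15].

(A3) For every $s$, the digraph of the positive gains $q_{ij}(s)$ is strongly connected.

### B. Limit ODE

Put $W=(w^1,\dots,w^N)$ and $F^i=c^i\nabla J^i(w^i)$. The ODE attached to (3), (4) is

$$\dot w^i(s,a)=F^i(s,a)+\sum_{j\ne i}q_{ij}(s)\,[w^j(s,a)-w^i(s,a)].\tag{5}$$

The following approximation uses the usual truncation and averaging arguments [15], [16].

*Proposition 1:* Let (A1), (A2) hold, and let $W(\cdot)$ solve (5) from a fixed $W_0$. For every $T$, $\max_{t\le T/\beta}\|W_t-W(\beta t)\|\to0$ in probability as $\alpha,\beta\to0$.

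*Proof:* Unrolling the traces gives

$$g_t:=\rho_t\delta_t\tilde e_t=\sum_{n=0}^t\gamma^ng_{t,n},\qquad g_{t,n}=\delta_t\Big(\prod_{u=t-n}^t\rho_u\Big)\sum_{u=t-n}^t\chi_u .$$

Each $\rho_u$ has conditional mean one, and $\delta_t,\chi_t$ are bounded, so $E\|g_{t,n}\|\le C(n+1)$. Thus the terms with $n>n_0$ are uniformly small in mean for large $n_0$. For the same reason, the mean norms of the increments of $\theta_t$ and $W_t$ are $O(\alpha)$ and $O(\beta)$ for $t\le T/\beta$.

Cut time into blocks of length $K$. For $n\le n_0$, $g_{t,n}$ is bounded and Lipschitz in the parameters. Freezing them at the start of the block therefore causes a mean error $O(\alpha+\beta)$, for fixed $K$ and $n_0$.

With frozen $(w,\theta)$, $g_{t,n}$ is a combination, with bounded coefficients, of finitely many path indicators and of these indicators times the reward. By the ergodic theorem, its block average converges in mean as $K\to\infty$, uniformly in $(w,\theta)$ and in the past. With $v(s)=\theta^T\varphi(s)$, the likelihood-ratio formula identifies the limit as

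$$\nabla_w\big[d^TP_w^n(r_w+\gamma P_wv-v)\big].$$

These vectors are $O(n+1)$, and their sum with weights $\gamma^n$ telescopes to $\nabla_w[d^T(V_w-v)]=\nabla J(w)$. Letting $\alpha,\beta\to0$, then $K\to\infty$, then $n_0\to\infty$, we get

$$E\max_{t\le T/\beta}\Big\|\beta\sum_{u<t}(g_u-\nabla J(w_u))\Big\|\to0.$$

The terms of order $\beta^2$ in (4) sum to $O(\beta)$ in mean. Gronwall's inequality completes the proof. ■

We call a solution of (5) *successful* if $V^i\to V^*$ for every $i$ as the ODE time $\tau$ tends to infinity. Policies depend only on the centered versions of the vectors $w^i(s,\cdot)$. These also satisfy (5), because $\sum_aF^i(s,a)=0$.

## IV. Convergence Analysis

Of the distributions $d^i$, this section uses only their strict positivity.

### A. Consensus Part

Let $\psi(s)$ be the positive probability vector that annihilates the Laplacian of $q(s)$ from the left. Put $\bar w(s,\cdot)=\sum_i\psi_i(s)w^i(s,\cdot)$. The consensus flow contracts disagreement exponentially and the $F^i$ are bounded, so

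$$\dot{\bar w}(s,a)=\sum_i\psi_i(s)F^i(s,a),\qquad \sup_\tau\|w^i-\bar w\|<\infty.\tag{6}$$

Along a solution, $\pi^i(a|s)/\pi_{\bar w}(a|s)$ thus stays between two positive constants.

For a fixed state $s$ and $B\subset\mathcal A$, define the *flux* of agent $i$ into $B$:

$$\begin{aligned}\Phi^i(B)&=\sum_{a\in B}\pi^i(a|s)A^i(s,a)=-\sum_{a'\notin B}\pi^i(a'|s)A^i(s,a')\\&=\sum_{a\in B,\,a'\notin B}\pi^i(a|s)\pi^i(a'|s)\,[Q^i(s,a)-Q^i(s,a')].\end{aligned}\tag{7}$$

The next lemma eliminates dominated actions. It requires neither agreement among the agents nor convergence of their values.

*Lemma 1:* Let (A1)–(A3) hold. Fix $s$ and a partition of $\mathcal A$ into nonempty sets $B,C$. Suppose that $Q^i(s,a)-Q^i(s,a')\ge g>0$ for all $i$, $a\in B$, $a'\in C$ and $\tau\ge\tau_0$. Then $\pi^i(C|s)\to0$ for all $i$.

*Proof:* Write $x_a=\bar w(s,a)$, $y=\sum_{a\in B}x_a$, $Z_B=\sum_{a\in B}e^{x_a}$, $Z_C=\sum_{a\in C}e^{x_a}$ and $Z=Z_B+Z_C$. By (2), (6) and (7), there are $k_1,k_2>0$ such that, for $\tau\ge\tau_0$,

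$$\dot y=-\sum_{a\in C}\dot x_a\ge k_1\frac{Z_BZ_C}{Z^2},\qquad |\dot x_a|\le k_2\frac{e^{x_a}}{Z}.\tag{8}$$

Since $y$ does not decrease, $Z_B\ge e^{y/|B|}\ge\zeta$ for some $\zeta>0$.

Choose $\ell$ with $mk_2e^{-\ell}\le k_1\zeta/2$, and let $H=\sum_{a\in C}\max\{x_a,-\ell\}$. When $Z_C\ge\zeta$ we have $Z_BZ_C/Z\ge\zeta/2$. At almost every such time, (8) gives

$$\dot H\le(-k_1\zeta/2+mk_2e^{-\ell})/Z\le0.$$

When $Z_C<\zeta$, $H$ is bounded above by a constant. Hence $H$, and with it $Z_C$, is bounded above for all $\tau\ge\tau_0$.

If $y\to\infty$, then $Z_B\to\infty$ and $Z_C/Z\to0$. Otherwise $Z_BZ_C/Z^2$ is integrable by (8). Since $Z_B/Z$ is bounded below, $Z_C/Z$ is then integrable. It is also Lipschitz in $\tau$, so it tends to zero. The claim follows from (6). ■

### B. Balanced Policies

Call policies $\pi^1,\dots,\pi^N$ *balanced* if they have the same support at each state and, for some numbers $\nu^i(s)>0$,

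$$\sum_i\nu^i(s)\,\pi^i(a|s)A^i(s,a)=0\quad\text{for all }s,a.\tag{9}$$

Call an MDP *forward* if its states can be ordered so that no transition leads to an earlier state. Self-loops are allowed, as in chains of the Boyan type.

*Lemma 2:* Suppose that $\gamma\min\{N-1,m\}\le1$, or that the MDP is forward. Then balanced policies satisfy $\pi^i(a|s)A^i(s,a)=0$ for all $i,s,a$.

*Proof:* Delete the unsupported actions from the MDP. It suffices to show that all $V^i$ coincide, since then $A^i$ does not depend on $i$ and (9) gives the claim. By (9), if all fluxes into a set are nonnegative, they all vanish.

*Case $\gamma(N-1)\le1$.* Suppose that $D=\max_{s,i,j}|V^i(s)-V^j(s)|>0$, and fix a maximizing $s$. Then $|Q^i(s,a)-Q^j(s,a)|\le\gamma D$ for all $i,j,a$. The $N$ numbers $V^i(s)$ span an interval of length $D$, so two consecutive ones differ by at least $D/(N-1)\ge\gamma D$. For some $v$, the agents therefore split into two nonempty groups: *low* agents with $V^i(s)\le v$, and *high* agents with $V^i(s)\ge v+\gamma D$. Put

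$$B=\{a:\ \min_jQ^j(s,a)\ge v\}.$$

Low agents have nonnegative advantages on $B$. High agents have strictly negative advantages outside $B$. By (7), all fluxes into $B$ are nonnegative, hence zero. For a high agent, this forces $B$ to contain every action at $s$.

A low agent then has $Q^i(s,a)\ge v\ge V^i(s)$ for all $a$, so $Q^i(s,a)=V^i(s)=v$. Consequently every $V^j(s)$ lies in $[v,v+\gamma D]$. This gives $D\le\gamma D$, a contradiction.

*Case $\gamma m\le1$.* In the reduced MDP let $g(s,a)=V^*(s)-Q^*(s,a)$ and $G=\max g$. We have

$$V^*-V^i=(I-\gamma P_{\pi^i})^{-1}g^i,\qquad g^i(s)=\sum_a\pi^i(a|s)g(s,a).\tag{10}$$

Suppose that $G>0$. Every $\pi^i$ gives positive probability to an optimal action in each state, so $0\le V^*-V^i<G/(1-\gamma)$. At a state attaining $G$, the ordered numbers $g(s,a)$ have a jump of at least $G/(m-1)\ge\gamma G/(1-\gamma)$. Let $B$ be the set of actions before this jump. Then $Q^i(s,a)>Q^i(s,a')$ for all $i$, $a\in B$ and $a'\notin B$. All fluxes into $B$ are positive, a contradiction. Hence $G=0$ and all $V^i$ coincide.

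*Forward MDP.* Use backward induction. If the values coincide at the states after $s$, then $A^i(s,a)=(1-\gamma P(s|s,a))(v_a-V^i(s))$ with $v_a$ independent of $i$. Thus $V^i(s)$ is a weighted average of the $v_a$. All fluxes into an action maximizing $v_a$ are nonnegative, hence zero, and $V^i(s)=\max_av_a$ for every $i$. ■

### C. Convergence Proof

*Theorem 1:* Let (A2), (A3) hold and let all $d^i$ be strictly positive. Every solution of (5) is successful in each of the following cases:

a) the gains are symmetric and $\gamma\min\{N-1,m\}\le1$;

b) the gains are symmetric and the MDP is forward;

c) the gains are symmetric and $\lambda>(1+\sqrt N)\Lambda$, where $\lambda$ is the smallest spectral gap of the Laplacians of the $q(s)$ and $\Lambda$ is a common Lipschitz constant of the $c^i\nabla J^i$;

d) $\gamma m<1$, with no symmetry assumed.

*Proof:* For symmetric gains, (5) is the gradient flow of

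$$\mathcal E(W)=\sum_ic^iJ^i(w^i)-\tfrac14\sum_{s,i,j}q_{ij}(s)\|w^i(s,\cdot)-w^j(s,\cdot)\|^2,$$

which is bounded above. Thus $\dot W$ is square integrable. It is bounded by (6), and the vector field is Lipschitz, so $\dot W$ is uniformly continuous and tends to zero. In particular, $\sum_iF^i\to0$.

By (6), the policies in any limit point of $(\pi^1,\dots,\pi^N)$ have a common support, so they are balanced. In cases a) and b), Lemma 2 shows that $\pi^iA^i=0$ at every limit point.

In case c), let $\bar F^i=c^i\nabla J^i(\bar w)$. From $\dot W\to0$ we get $\|F-\bar F\|\le\Lambda\|F\|/\lambda+o(1)$. By (2), the vectors $\bar F^i$ agree in sign in each coordinate, so

$$\|\bar F\|\le\Big\|\sum_i\bar F^i\Big\|\le\sqrt N\,\|F-\bar F\|+o(1).$$

Together these give $\|F\|\le(1+\sqrt N)\Lambda\|F\|/\lambda+o(1)$. Hence $F\to0$, and again $\pi^iA^i=0$ at every limit point.

At such a point, all $V^i$ equal the value function of any deterministic policy within the common support. The limit set of $(V^1,\dots,V^N)$ is therefore finite. It is also connected, so all $V^i$ converge to one function $V$, and $Q^i\to Q=r+\gamma PV$. Lemma 1 with $B=\arg\max_aQ(s,a)$ gives $V(s)=\max_aQ(s,a)$; if $B=\mathcal A$, this is immediate. Hence $V=V^*$.

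In case d), let $u=\limsup_{\tau\to\infty}\max_{i,s}(V^*(s)-V^i(s))$ and $g=V^*-Q^*$. If $g(s,a)>(m-1)\gamma u$, the ordered numbers $g(s,\cdot)$ have a jump larger than $\gamma u$ between $0$ and $g(s,a)$. Since $0\le Q^*-Q^i\le\gamma u+o(1)$, Lemma 1 applies to this jump and gives $\pi^i(a|s)\to0$. Now (10) yields $u\le(m-1)\gamma u/(1-\gamma)$. As $\gamma m<1$, this forces $u=0$. ■

For $N=1$, case a) recovers the known single-agent result [1] in continuous time. It covers an isolated agent. It also covers the instantaneous-consensus ODE of [5], which is the gradient flow of a positive combination of the $J^i$. Both extremes therefore succeed in the examples below.

## V. Counterexamples

In both examples the reward depends only on the action, so it is optimal to take the best-paid action everywhere. Each state $s$ is a bijection that assigns to agent $i$ a *role* $s(i)$.

The mechanism is as follows. In states that it rarely visits, an agent copies a bad action from its neighbors. In other states it then prefers a bad action itself, because the better one leads to those badly handled states. This preference is what other agents copy.

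All asymptotic notation refers to a parameter $L\to\infty$, with $\gamma$ and $m$ fixed.

### A. Equal Weights and a Common Initial Point

*Theorem 2:* Let $\gamma\in(1/2,1)$ and $\eta>0$. There exist an MDP with 21 states, two actions, rewards in $\{0,1\}$ and $V^*\equiv1/(1-\gamma)$, seven behavior policies satisfying (A1), a gain $q>0$ and a vector $w_0$ with the following property. Let $c^i=1$, and let agent $i\in\mathbb Z_7$ listen to agents $i+1$, $i+2$, $i+4$ with gain $q$ in every state. Then every solution of (5) starting at or sufficiently near $(w_0,\dots,w_0)$ satisfies, for all $i$ and all large $\tau$,

$$J^i(w^i)<\Big(\frac1{2\gamma}+\eta\Big)\frac1{1-\gamma},\qquad \min_sV^i(s)<\eta,\qquad \max_sV_{\bar w}(s)<\eta.\tag{11}$$

Here $\bar w$ is the arithmetic mean of the parameters. Its policy is thus nearly the worst possible in every state.

*Proof:* Take $q=1/c$ with $c=e^{70L}$. Rescale time so that the gains equal $1$ and $c^i=c$.

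*1) The MDP.* The states are the maps $s(i)=ki+l$ on $\mathbb Z_7$, with $k\in\{1,2,4\}$ and $l\in\mathbb Z_7$. Put $\epsilon=2\gamma-1$.

- The *bad* action pays $0$ and moves $s$ to $2s$.
- The *good* action pays $1$. It moves $s$ to $2s-1$ with probability $1-\epsilon$, and to $s+3$ with probability $\epsilon$.

Doubling and translation by 3 connect all states. On roles, the bad action gives $0\to0$ and $1\to2\to4\to1$. The good action sends role $4$ to $0$, and role $1$ to $1$ or $4$. Since $\{1,2,4\}$ is a multiplicative group, an agent in role $y$ always listens to the agents in roles $y+1,y+2,y+4$.

With probability $1-1/c$, each behavior policy takes the good action in role 1 and the bad action in role 4. In other roles it is uniform. Thus (A1) holds.

For each of the 21 maps $h$, the substitution $(i,s)\mapsto(h^{-1}(i),s\circ h)$ preserves the whole system. These substitutions act transitively on the pairs with a given role, so $d^i(s)=d_y$ depends only on $y=s(i)$. The behavior chain leaves the roles $\{1,4\}$ with probability $1/c$ per step and returns in bounded mean time. Therefore

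$$3d_1\to\frac1{1+\epsilon},\qquad 3d_4\to\frac\epsilon{1+\epsilon},\qquad d_y=O(1/c)\ \text{ otherwise}.$$

*2) The equations.* At a given state, consider the agent in role $y$. Let $z_y$ be its parameter for the bad action minus that for the good one, and let $\Delta_y$ be the corresponding difference of action values. Write $p_y=1/(1+e^{-z_y})$ and $\mu_y=\mu^i(s)$. Then (5) reads

$$\dot z_y=2c\mu_y\,p_y(1-p_y)\Delta_y+\sum_{k\in\{1,2,4\}}(z_{y+k}-z_y).\tag{12}$$

Always $\mu_1,\mu_4=\Theta(1)$. The roles $\{1,4\}$ are left only by the bad action in role 1 or the good action in role 4. Hence

$$c\mu_y=O\big(1+c\max e^{z_1}+c\max e^{-z_4}\big)\quad\text{for }y\notin\{1,4\},\tag{13}$$

where the maxima are over states.

Suppose that an agent always takes the bad action in roles $0,2,4$, and uses the same probabilities in its three states of role 1. If its value in role 1 is $v$, its values in roles $0,4,2$ are $0,\gamma v,\gamma^2v$. Thus

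$$\Delta_1=\gamma^3v-1-\gamma(1-\epsilon+\epsilon\gamma)v\le-1,\qquad \Delta_4=\gamma v-1.\tag{14}$$

If it always takes the good action in role 1, then

$$v=\frac1{(1-\gamma)(1+\gamma\epsilon)},\qquad \Delta_4=\epsilon\,[1-\gamma(1-\gamma)]\,v>0.\tag{15}$$

By continuity, these relations hold up to $o(1)$ when the prescribed actions have probability $1-o(1)$.

*3) An invariant box.* Let $\Omega$ be defined by $L\underline z_y\le z_y\le L\overline z_y$ at every state, with the following bounds.

| $y$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\underline z_y$ | 7 | −71 | 27 | 27 | 69 | 6 | −13 |
| $\overline z_y$ | 71 | −69 | 72 | 72 | 71 | 72 | 71 |

On $\Omega$, (14) and (15) apply, the bound (13) is $O(e^L)$, and the consensus term in (12) is $O(L)$.

On the faces $z_1=-69L$ and $z_4=69L$, the gradient term is $-\Theta(e^L)$ and $\Theta(e^L)$, respectively. It dominates and points inward.

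On all other faces the gradient term is $O(e^{-L})$. On the lower faces with $y=0,1,2,3,5,6$, the consensus term is at least $L$ times $4,273,2,1,3,2$, respectively. On the upper faces it is at most $-139L$ for $y=0,4,6$, and at most $-2L$ for $y=2,3,5$. For large $L$, the field thus points strictly inward on every face, and $\Omega$ is forward invariant.

On $\Omega$, the values in role 0 are $o(1)$, and

$$J^i=\frac{1+\gamma\epsilon}{1+\epsilon}\,v+o(1)=\frac1{2\gamma(1-\gamma)}+o(1).$$

Also $\sum_yz_y\ge52L$ at every state, so $\pi_{\bar w}$ takes the bad action with probability $1-o(1)$. Hence (11) holds on $\Omega$ for large $L$.

*4) Entry into the box.* Choose $w_0$ so that $z_y=30L$ everywhere. By symmetry and uniqueness, $z_y(\tau)$ does not depend on the state.

Let $\tau_1$ be the first time that some $z_y$ leaves $(L,31L)$. Before $\tau_1$, all policies are close to the all-bad policy, so $\Delta_y=-1+o(1)$ and

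$$\frac d{d\tau}e^{z_y}=-2c\,(\mu_y^0+o(1)).$$

Here $\mu^0$ is the limiting occupancy under the all-bad policy. It vanishes outside roles $1,2,4$, and

$$\mu_1^0:\mu_2^0:\mu_4^0=(1+\gamma\epsilon):\gamma(1+\gamma\epsilon):(\epsilon+\gamma^2).$$

The first entry is strictly the largest, since $1+\gamma\epsilon-\epsilon-\gamma^2=(1-\gamma)(1+\gamma-\epsilon)>0$. Therefore $z_1(\tau_1)=L$, while $z_y(\tau_1)=30L+O(1)$ for $y\ne1$.

Follow the solution for a further time $e^{-L/2}$. Stop earlier if some $|z_y|$ reaches $71L$, or if some $z_y$ with $y\ne1$ falls to $29L$. By (14), $z_1$ falls to $-L$ in time $O(Le^{-69L})$ and cannot rise above that level again. Meanwhile the other coordinates have speed $O(e^{41L})$ and move by $o(1)$. From then on (15) applies, and

$$\dot z_1=-\Theta(ce^{z_1})+O(L),\qquad \dot z_4=\Theta(ce^{-z_4})+O(L).\tag{16}$$

Integration gives $\int c(e^{z_1}+e^{-z_4})\,d\tau=O(L)$. By (13), each $z_y$ with $y\notin\{1,4\}$ then moves by $O(Le^{-29L}+Le^{-L/2})=o(1)$.

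By (16), $z_4$ can decrease only by $o(1)$, and both $X=e^{-z_1}$ and $X=e^{z_4}$ satisfy $\dot X=\Theta(c)+O(L)X$. They are therefore $O(ce^{-L/2})$ throughout, so no early stop occurs, and they are $\Theta(ce^{-L/2})$ at the end. At that time $-z_1$ and $z_4$ equal $69.5L+O(1)$, and the other coordinates equal $30L+O(1)$. This point is interior to $\Omega$. Solutions from nearby initial points enter $\Omega$ by continuous dependence. ■

### B. Sharpness for All Numbers of Agents and Actions

*Theorem 3:* Let $m\ge2$, $N=m+1$, $\gamma\in(1/m,1)$ and $\eta>0$. There exist a deterministic MDP with $2N$ states, $m$ actions, rewards in $[1-m,0]$ and $V^*\equiv0$, behavior policies satisfying (A1), equal $c^i$, and positive symmetric state-dependent gains, such that all solutions of (5) from a nonempty open set satisfy

$$J^i(w^i)<-\frac14,\qquad \min_sV^i(s)<-\frac{m-1}{1-\gamma}+\eta\tag{17}$$

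for all $i$ and all $\tau\ge0$.

*Proof:* *1) The MDP.* Index the agents by $\mathbb Z_N$. The states are the $2N$ maps $s(i)=\pm i+l$. Action $a\in\{1,\dots,m\}$ pays $1-a$ and moves $s$ to $a+1-s$. Each action is an involution, and actions 1 and 2 connect all states. For $m=2$, the MDP is a hexagon.

Let the *reference policy* of an agent take action $k$ in role $k\ge1$, and action $m$ in role 0. It sends every role $k\ge1$ to role 1 and keeps role 0 fixed. Its value is thus $1-k$ in role $k\ge1$, and $-(m-1)/(1-\gamma)$ in role 0.

Call a role-action pair $(k,a)$ *tight* if $k\ge1$, $a\ne k$ and $a\ge k-1$. Under the reference policy, every tight pair has a negative advantage. For $a>k$ the advantage is at most $-1$. The action $a=k-1$ leads to role 0, so its advantage is

$$1-\frac{\gamma(m-1)}{1-\gamma}=\frac{1-\gamma m}{1-\gamma}<0.$$

*2) The network.* For $1\le k,a\le m$, put $b_k=\max\{2k-3,1\}$ and $\omega_{ka}=\max\{2a-b_k,0\}$. For $a\ne k$, we have $\omega_{ka}>0$ exactly when $(k,a)$ is tight. With $\mathbf 1_a$ the unit vectors of $\mathbb R^m$, define

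$$x^0=(2,4,\dots,2m),\qquad x^k=x^0+\sum_{a\ne k}\omega_{ka}(\mathbf 1_k-\mathbf 1_a),\qquad \ell_k=\sum_{a=1}^m\omega_{ka}.$$

Then $\ell_1=m^2$, and $\ell_k=(m-k+2)^2\ge4$ for $k\ge2$. Moreover,

$$x_k^k-x_a^k=\ell_k\ \text{ for tight }(k,a),\qquad x_k^k-x_a^k\ge\ell_k+1\ \text{ for }a\le k-2.\tag{18}$$

The continuous-time chain on $\{1,\dots,m\}$ with jump rates $\omega_{ka}$ is irreducible. Let $\xi_1,\dots,\xi_m$ be its invariant measure with total mass $1/2$, and put $\xi_0=1/2$. Invariance means that $\sum_{k=0}^m\xi_kx^k=x^0$. Choose $q_{ij}(s)=\xi_{s(i)}\xi_{s(j)}$. Then

$$\sum_l\xi_k\xi_l(x^l-x^k)=-\xi_k(x^k-x^0).\tag{19}$$

*3) The behavior policies.* Put $\kappa(k,a)=e^{L\ell_a}$ if $k\in\{1,a\}$, and $\kappa(k,a)=1$ otherwise. Let $\pi_b^i(a|s)$ be proportional to $\kappa(s(i),a)$. Action $a$ exchanges roles 1 and $a$, so $\kappa(\cdot,a)$ is invariant under it. Detailed balance gives

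$$d^i(s)=\frac1c\sum_a\kappa(s(i),a),\qquad c=2\sum_{k,a}\kappa(k,a)=(6+o(1))\,e^{Lm^2}.$$

In particular, the two states of role 2 have total mass $1/3+o(1)$. Set $c^i=c$.

*4) The gradients.* Up to multiples of the all-ones vector, write

$$w^i(s,\cdot)=L\big(x^{s(i)}+y_s^{s(i)}\big)$$

with centered vectors $y_s^k$. Let $\Omega$ be the set on which $\sum_k\|y_s^k\|^2\le1/16$ for every $s$. On $\Omega$, two coordinates of $y_s^k$ differ by less than $1/2$. A non-reference action therefore has probability at most $e^{-L(\ell_k-1/2)}$ in role $k\ge1$, and at most $e^{-3L/2}$ in role 0. The policies converge to the reference policies uniformly on $\Omega$, so (17) holds there for large $L$. It remains to show that $\Omega$ is forward invariant.

Fix an agent. Let $\nu_k$ be the sum of $c\mu^i(s)$ over its states of role $k$, and let $X=\max_{k\ge1}\nu_ke^{-L\ell_k}\ge1$. The flow through non-reference actions from roles $k\ge1$ is $O(Xe^{L/2})$. The equation $\mu^T=d^T+\gamma\mu^TP_w$ therefore gives

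$$\nu_0=O(Xe^{L/2}),\qquad \nu_k=O(e^{L\ell_k}+Xe^{L/2})\quad(k\ge2).$$

Also $\nu_1\le c/(1-\gamma)=O(e^{L\ell_1})$. Hence $X\le O(1)+O(Xe^{-3L})$, so $X=O(1)$. Since $\mu^i\ge d^i$, we conclude that $c\mu^i(s)=\Theta(e^{L\ell_k})$ in role $k\ge1$, and $c\mu^i(s)=O(e^{L/2})$ in role 0.

Now fix $s$, omit it from the notation and index the agents by role. The bounds above give $F^0=o(1)$. For $k\ge1$, write

$$F^k=\sum_{a\ne k}h_{ka}(\mathbf 1_k-\mathbf 1_a),\qquad h_{ka}=-F^k(a),\qquad u_{ka}=y_k^k-y_a^k.$$

By (2), (18) and the signs of the advantages, $h_{ka}=\Theta(e^{-Lu_{ka}})$ is positive for tight pairs. For the other pairs, $h_{ka}=o(1)$.

*5) Invariance.* From (5) and (19), uniformly on $\Omega$,

$$\frac12\frac d{d\tau}\sum_k\|y^k\|^2=\sum_{\text{tight}}u_{ka}\Big(\frac{h_{ka}}L-\xi_k\omega_{ka}\Big)-\frac12\sum_{k,l}\xi_k\xi_l\|y^k-y^l\|^2+o(1).$$

Each term of the first sum is at most $-\xi_k\omega_{ka}|u_{ka}|+o(1)$. For $u_{ka}\ge0$, this holds because $h_{ka}=O(1)$. For $u_{ka}<0$, either $h_{ka}/L\ge2\xi_k\omega_{ka}$ or $|u_{ka}|=O(L^{-1}\log L)$, and the bound holds in both cases. The derivative is thus at most $-\Psi(y)+o(1)$, where

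$$\Psi(y)=\sum_{\text{tight}}\xi_k\omega_{ka}|u_{ka}|+\frac12\sum_{k,l}\xi_k\xi_l\|y^k-y^l\|^2$$

does not depend on $L$.

If $\Psi(y)=0$, all $y^k$ are equal. Their coordinates are equal too, because every pair $(1,a)$ with $a\ge2$ is tight. Being centered, they vanish. Hence $\Psi$ has a positive minimum on the sphere $\sum_k\|y^k\|^2=1/16$. For large $L$ the field points strictly inward there, at every state, so $\Omega$ is forward invariant. ■

*Corollary 1:* Fix $N,m\ge2$ and $\gamma\in(0,1)$. Consider all problems satisfying (A1)–(A3) with at most $N$ agents, at most $m$ actions and symmetric, possibly state-dependent gains. Every solution of (5) is successful in all these problems if and only if

$$\gamma\le\frac1{\min\{N-1,m\}}.$$

*Proof:* Sufficiency is Theorem 1a). If the inequality fails, then $k=\min\{N-1,m\}\ge2$ and $\gamma>1/k$. Apply Theorem 3 with $k$ actions and $k+1$ agents. ■

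*Corollary 2:* Under (A1), fix $\eta>0$ and a problem and initial point covered by Theorem 1, 2 or 3. There is $T_0$ such that, for every $T>T_0$, the following holds with probability tending to one as $\alpha,\beta\to0$. For all $i$ and all $t\in[T_0/\beta,T/\beta]$, the iterates (3), (4) satisfy $\|V^i-V^*\|_\infty<\eta$, (11) or (17), respectively.

*Proof:* The ODE solution satisfies these strict inequalities on the compact interval $[T_0,T]$. Apply Proposition 1. ■

## VI. Conclusion

Even when all agents share one MDP and use tabular Gibbs policies, the fast consensus assumed in [5] cannot in general be replaced by consensus on the time scale of the Actor. For symmetric networks with state-dependent gains, optimality of the limit ODE is guaranteed exactly up to the discount factor $1/\min\{N-1,m\}$. For digraphs with state-independent gains and two actions, the critical discount factor is $1/2$, and seven agents suffice to attain it.

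Three questions remain open: the exact threshold for state-independent gains with more actions or fewer agents, the boundary case $\gamma m=1$ on digraphs, and the time needed for sampling noise to free the algorithm from a trap at a fixed step size.
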